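# DENSITY ESTIMATION AND WHITE NOISE: THE CRITICAL NUMBER OF DECISIONS

Claude

*Autonomous unpublished manuscript*

Let $f$ range over a ball of densities on $[0,1]^d$ of Hölder smoothness $s>0$, bounded away from zero. We compare $n$ i.i.d. observations from $f$ with the model $dY=f\,dx+n^{-1/2}dW$. The comparison covers all problems with bounded loss and $k$ possible decisions, and allows $n$ to be multiplied by a constant. We prove that both deficiencies are of order $1\wedge n^{-s/d}\sqrt{n\wedge\log k}$, up to a factor $n^{\nu}$, where $\nu>0$ is arbitrarily small if the constant is large enough. Hence, for $s\le d/2$, all statistics of $n^\gamma$ bits in either model can be asymptotically reproduced in law in the other, uniformly in $f$, if and only if $\gamma<2s/d$. This applies in particular to estimators of arbitrary bounded functionals, on both sides of the critical index $d/4$.

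*AMS subject classifications.* 62B15, 62G05, 62G07.

*Key words and phrases.* Comparison of experiments, deficiency, white noise, functionals of a density, posterior sampling.

## 1. Introduction

Let $\Theta$ be a set of densities of smoothness $s$ on $[0,1]^d$. Extending results of Bickel and Ritov (1988), Birgé and Massart (1995) showed that a smooth, nondegenerate functional $\int\varphi(f)$ cannot be estimated faster than $n^{-4s/(4s+d)}$ when $s<d/4$. For $d=1$, the same exponent and the same critical index occur in the white noise model [Donoho and Nussbaum (1990)]. Much of the theory of nonlinear functionals has been developed in that model; see Ibragimov, Nemirovskii and Khas'minskii (1986), Lepski, Nemirovski and Spokoiny (1999) and Han, Jiao and Mukherjee (2020). One would like to know which conclusions pass from one model to the other.

The usual answer is asymptotic equivalence in Le Cam's sense. For $d=1$, $s>\frac12$ and densities bounded below, Nussbaum (1996) proved it for the white noise with drift $2\sqrt f$. Brown, Carter, Low and Zhang (2004) gave explicit maps, and Ray and Schmidt-Hieber (2018) found the order of the deficiencies for $\frac12<s\le1$. Equivalence fails for $s\le\frac12$ [Brown and Zhang (1998)], so this theory says nothing in the range where functionals become hard to estimate.

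For $s<d/4$, the square root is unsuitable even for testing. It turns $\int\sqrt f$ into a linear functional, whereas a sample is subject to the lower bound of Birgé and Massart. We therefore compare the experiment $\mathcal D_n$ of $n$ i.i.d. observations with
$$\mathcal W_n:\qquad dY=f\,dx+n^{-1/2}dW .$$
The noise level does not match the variance of a sample, so we allow a constant factor $K$ in $n$.

We shall determine how large a decision problem must be to separate the two models. Let $\delta_k$ be the deficiency restricted to problems with $k$ decisions, and put
$$\Delta(n,k)=1\wedge n^{-s/d}\sqrt{n\wedge\log k}.$$
Suppose that $\Theta$ is a Hölder ball of densities bounded away from zero. We show that, for each $\nu>0$ and each sufficiently large $K$,
$$c\,\Delta(n,k)\ \le\ \delta_k(\mathcal D_{Kn},\mathcal W_n),\ \ \delta_k(\mathcal W_{Kn},\mathcal D_n)\ \le\ Cn^{\nu}\Delta(n,k)\tag{1.1}$$
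for large $n$ and all $2\le k\le\infty$. There is no restriction on $s>0$ or on $d$. For $s\le d/2$, the critical size of a decision is thus $n^{2s/d}$ bits. An estimator of a real functional needs only about $\log n$ bits. A whole sample needs about $n$, which accounts for the index $d/2$.

Let us explain the exponent. On cubes containing many observations, counts and Gaussian variables can be converted into each other almost exactly. The models differ at the scale where a cube contains about one observation, and there $f$ can oscillate by $\varepsilon=n^{-s/d}$. In guessing the sign of one oscillation, either model can have an advantage of order $\varepsilon$. With $m$ guesses the advantages add up to $m\varepsilon$, against fluctuations of order $\sqrt m$. This gives the lower bound $\varepsilon\sqrt m$. The construction combines the idea of Brown and Zhang with a hypercube of the kind used by Birgé and Massart.

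The upper bound is the main result, and it must hold for every prior. To choose among $k$ decisions, it is enough to see $M$ independent draws from the posterior, with $M$ somewhat larger than $\log k$. One observation changes the joint density of these draws by a relative amount of order $\varepsilon\sqrt M$. We then replace the observations by Gaussian variables, one at a time, in such a way that this density stays positive and nearly keeps its expectation. The third order terms of the $n$ replacements are too large to be summed. Instead, we find convex quantities that do not increase at any step. Applied to a decision rule, the construction gives one direction of (1.1). Applied to a dual bound for the Bayes gain, it gives the other.

Replacement arguments combined with hypercontractive inequalities are familiar from Mossel, O'Donnell and Oleszkiewicz (2010). The stability of posterior draws, and the factor $\sqrt M$, are known in differential privacy [Dimitrakakis, Nelson, Mitrokotsa and Rubinstein (2014); Dwork, Rothblum and Vadhan (2010)].

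Section 2 contains the lower bounds. Section 3 treats small perturbations of an arbitrary probability, and Section 4 deduces the upper bounds. We first fix some notation.

Let $\|f\|_{(s)}$ be the largest of the sup norms of the derivatives of $f$ of orders $0,\dots,\lceil s\rceil-1$ and of the Hölder seminorms, with exponent $s+1-\lceil s\rceil$, of those of the highest order. Given $0\le A_0<1<A$, let
$$\Theta=\Big\{f:\ \textstyle\int f=1,\ f\ge A_0,\ \|f\|_{(s)}\le A\Big\}.$$
For a finitely supported prior $\pi$ and gains $u_a(\theta)\in[0,1]$, $1\le a\le k$, let $V(\mathcal E)$ be the largest expected gain in the experiment $\mathcal E$. Define
$$\delta_k(\mathcal E,\mathcal F)=\sup_{\pi,u}\,[V(\mathcal F)-V(\mathcal E)].$$
This notion is due to Torgersen (1970), and $\delta_\infty=\sup_k\delta_k$ is Le Cam's deficiency.

We use the randomization criterion [Torgersen (1991), Chapter 6] in the following form. For dominated $\mathcal E$, one has $\delta_k(\mathcal E,\mathcal F)\le\delta$ if and only if every randomized $k$-valued statistic of $\mathcal F$ has a counterpart in $\mathcal E$ whose law is within $\delta$ of its own, in total variation, at every parameter value. The triangle inequality holds for $\delta_k$. By conditioning on an independent experiment $\mathcal H$, we also have
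$$\delta_k(\mathcal H\otimes\mathcal E,\mathcal H\otimes\mathcal F)\le\delta_k(\mathcal E,\mathcal F).\tag{1.2}$$

## 2. Lower bounds for the deficiencies

**THEOREM 1.** *For every integer $K\ge1$ there exist $c>0$ and $n_0$ such that, for $n\ge n_0$ and $2\le k\le\infty$,*
$$\delta_k(\mathcal D_{Kn},\mathcal W_n)\ge c\,\Delta(n,k),\qquad \delta_k(\mathcal W_{Kn},\mathcal D_n)\ge c\,\Delta(n,k).$$

Both inequalities come from the same decision problem.

**LEMMA 1.** *Let $\sigma\in\{-1,1\}^m$ have independent coordinates given the data. Assume that their conditional means $b_j$ are all distributed as $b$. For $\tau\ge0$, let $G$ be the largest value of*
$$\mathbb E\sin\Big(m^{-1/2}\sum_j a_j(\sigma_j-\tau)\Big)$$
*over all rules with values $a\in\{0,1\}^m$. With $R=m\,\mathbb E(2|b|+\tau)^2$,*
$$\tfrac12\sqrt m\,\mathbb E(b-\tau)_+-R\ \le\ G\ \le\ \sqrt m\,\mathbb E(2b-\tau)_++R .$$

PROOF. Put $\beta=m^{-1/2}$. The conditional expectation of $e^{i\beta\sigma_j}$ is $\cos\beta+ib_j\sin\beta$. The conditional gain is therefore $\varrho\sin T$, where
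$$\tfrac12\le\cos^m\beta\le\varrho\le1,\qquad T=\sum_j a_j\big[\arctan(b_j\tan\beta)-\beta\tau\big].$$
For $0\le y\le 1$ we have $\beta y\le\arctan(y\tan\beta)\le2\beta y$. In particular, $\mathbb ET^2\le R$ for every rule.

The upper bound follows from $\varrho\sin T\le T_++T^2$. For the lower bound, take $a_j=1$ exactly when $b_j>\tau$. Then $T\ge\beta\sum_j(b_j-\tau)_+$ and $\varrho\sin T\ge T/2-T^2$. □

PROOF OF THEOREM 1. Fix a smooth function $\psi$ with compact support in $(0,1)^d$ such that $\int\psi=0$, $|\psi|\le1$ and $\psi=1$ on a set of positive measure. Below, $c_1$ and $C_1$ denote positive constants depending only on $\psi$.

Let $\lambda_0\le1/(2K)$. Divide $[0,1]^d$ into $J$ equal cubes, with $\lambda=n/J\in[2^{-d}\lambda_0,\lambda_0]$, and let $\psi_j$ be $\psi$ transported to the $j$th cube. For $m\le n$, put
$$f_\sigma=1+\varepsilon\sum_{j=1}^m\sigma_j\psi_j,\qquad \varepsilon=c_0J^{-s/d}.$$
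For $c_0$ small enough, $\varepsilon\le\frac12$ and all the $f_\sigma$ belong to $\Theta$. Under the uniform prior the likelihood factorizes over the cubes, so Lemma 1 applies in both models. Let $K'$ be either 1 or $K$.

In $\mathcal D_{K'n}$ we have $b=\tanh\sum_i\operatorname{artanh}(\varepsilon\psi_1(X_i))$. Thus $|b|\le2\varepsilon N$, where $N$ is binomial with parameters $K'n$ and $1/J$. Moreover $b=\varepsilon$ when $N=1$ and $\psi_1=1$ at the corresponding observation. Hence
$$\mathbb E|b|\le2K\lambda\varepsilon,\qquad \mathbb Eb^2\le8\varepsilon^2,\qquad \mathbb P(b=\varepsilon)\ge c_1\lambda .\tag{2.1}$$
In $\mathcal W_{K'n}$ we have $b=\tanh(\vartheta Z)$, where $\vartheta=\varepsilon\|\psi\|_2\sqrt{K'\lambda}$ and $Z\sim\mathcal N(\vartheta\sigma_1,1)$. Hence
$$\mathbb Eb_+\ge c_1\varepsilon\sqrt\lambda,\qquad \mathbb Eb^2\le2\varepsilon^2,\qquad \mathbb Eb^4\le10K^2\lambda^2\varepsilon^4.\tag{2.2}$$

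With $\tau=0$, Lemma 1 gives
$$G(\mathcal W_n)-G(\mathcal D_{Kn})\ge\varepsilon\sqrt m\,\big(\tfrac12c_1\sqrt\lambda-4K\lambda\big)-C_1m\varepsilon^2 .$$
With $\tau=\varepsilon/2$, using $(2b-\tau)_+\le16b^4/\tau^3$, it gives
$$G(\mathcal D_n)-G(\mathcal W_{Kn})\ge\varepsilon\sqrt m\,\big(\tfrac14c_1\lambda-C_1K^2\lambda^2\big)-C_1m\varepsilon^2 .$$
Choose $\lambda_0$ so small that both parentheses exceed some $c_2>0$. Then take
$$m=\lfloor\log_2k\rfloor\wedge n\wedge\big\lfloor (c_2/(2C_1\varepsilon))^2\big\rfloor ,$$
which is at least 1 for large $n$. Both differences are at least $c_2\varepsilon\sqrt m/2$. There are $2^m\le k$ decisions, and the gain $(1+\sin)/2$ takes its values in $[0,1]$. The theorem follows. □

## 3. Comparison of experiments for small perturbations

In this section $(\mathcal X,\mu)$ is any probability space, and scalar products and norms are those of $\mathbb L^2(\mu)$.

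ASSUMPTION $\mathbb B(\varepsilon)$. For each value of the parameter $\theta$ we are given a function $g_\theta$ with $\int g_\theta\,d\mu=0$ and $|g_\theta|\le\varepsilon\le1$.

Let $\mathcal P_t$ be the experiment given by a Poisson process of intensity $t(1+g_\theta)\mu$. Let $\mathcal G_t$ be the Gaussian shift in which $Y(h)\sim\mathcal N(\langle g_\theta,h\rangle,\|h\|^2/t)$.

**THEOREM 2.** *Let $r\ge1$ be an integer and $K_r=20480\,r$. Under $\mathbb B(\varepsilon)$, for all $t\ge1$ and $2\le k<\infty$,*
$$\delta_k(\mathcal G_{K_rt},\mathcal P_t)\ \vee\ \delta_k(\mathcal P_t,\mathcal G_{t/K_r})\ \le\ C_r\big[t\,(\varepsilon^2\log k)^r\big]^{1/(2r+2)},$$
*where $C_r$ depends only on $r$.*

We begin with two reductions. The prior has finite support, so the $g_\theta$ involved can be uniformly approximated by their conditional expectations on a finite partition. This changes all the experiments arbitrarily little in total variation. By sufficiency, we may therefore assume that $\mathcal X$ is finite and that $\mu$ charges every point.

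Next, add a point $*$ to $\mathcal X$, standing for "no observation", and put
$$\mathcal X_*=\mathcal X\cup\{*\},\qquad \mu_\alpha=\alpha\mu+(1-\alpha)\delta_*,\qquad \alpha=t/N\le\tfrac14 .$$
Set $g_\theta(*)=0$. Then $N$ i.i.d. variables of law $(1+g_\theta)\mu_\alpha$ amount to a sample of binomial size. As $N\to\infty$, this experiment converges to $\mathcal P_t$ in Le Cam's distance. In this section $o(1)$ refers to that limit, and $C$ depends only on $r$.

Put
$$p=2r,\qquad \kappa=\frac1{80p},\qquad \rho^2=\frac\kappa{128}=\frac1{K_r}.$$
Call $g$ *admissible* if $\int g\,d\mu=0$, $|g|\le\kappa/8$ and $g(*)=0$. Under $\mathbb P_g$, let $X$ have law $(1+g)\mu_\alpha$, and let $W$ be an independent Gaussian linear form on $\mathbb R^{\mathcal X}$ with
$$W(h)\sim\mathcal N\big(\alpha\langle g,h\rangle,\ \alpha\rho^2\|h\|^2\big).$$

We now turn a positive function $F$ of $X$ into a positive function $SF$ of $W$. For $w>0$, let
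$$\chi(w)=(w\wedge4)^2-1,\qquad \xi(w)=(w^2-16)_+,\qquad \Gamma(w)=(w-2)_+^2,$$
so that $w^2-1=\chi+\xi$. With $\bar F=\int F\,d\mu_\alpha$, let $B$ be the largest solution of
$$\bar F=B+\alpha\kappa\int\big(\sqrt F-2\sqrt B\big)_+^2\,d\mu .\tag{3.1}$$
Since $\alpha\int F\,d\mu\le\bar F$, the intermediate value theorem shows that $B$ exists and lies in $[(1-\kappa)\bar F,\bar F]$. Let $w(x)=\sqrt{F(x)/B}$, and regard $\chi,\xi,\Gamma$ as functions on $\mathcal X$ through $w$. Define
$$SF=B\exp\big\{W(\chi)-\tfrac12\alpha\rho^2\|\chi\|^2\big\}.$$
The map $S$ is positively homogeneous. If $h$ is admissible and $F=1+h$, then $B=1$ and $\chi=h$. In general, $S$ truncates the large values of $F$. It also discards the mass $\bar F-B$, which will pay for the truncation.

To measure the influence of an observation we use the convex, homogeneous function
$$\phi(v,v')=(v-v')^p\big(v^{1-p}+v'^{\,1-p}\big),\qquad v,v'>0 .$$
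Since $z\le 2(z-1)^p$ for $z\ge2$,
$$v\le2\phi(v,v')\quad\text{whenever }v\ge2v'.\tag{3.2}$$

**LEMMA 2.** *Let $g$ and $h$ be admissible. Let $\mathbf F$ be a vector of positive functions on $\mathcal X_*$, and apply $S$ to each coordinate with the same $W$. Consider the following cases:*

(i) $\Phi(v)=\Phi^*(v)=v$;

(ii) $\Phi(v,v')=\phi(v,v')$ *and* $\Phi^*=\phi+v+v'$;

(iii) $\Phi(v_0,\dots,v_q)=\Phi^*=(v_1+\dots+v_q)^2/v_0$, *with $F_0$ proportional to $1+h$.*

*In each of them,*
$$\mathbb E_g\Phi(S\mathbf F)\le\mathbb E_g\Phi(\mathbf F(X))+C\alpha^2\,\mathbb E_g\Phi^*(S\mathbf F).\tag{3.3}$$
*Moreover, for a single function $F$,*
$$\mathbb E_gF(X)-\mathbb E_gSF\le\alpha\int\phi\big(F(x),F(*)\big)\,d\mu(x).\tag{3.4}$$

PROOF. Put $\eta=\kappa\Gamma+g\xi$. As functions of $w$, we have $\xi\le4\Gamma$ and $|d\xi/dw|\le4\sqrt\Gamma$. For a fixed value of $g$ in $[-\kappa/8,\kappa/8]$, it follows that
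$$\tfrac12\kappa\Gamma\le\eta\le\tfrac32\kappa\Gamma,\qquad w\mapsto\sqrt\eta\ \text{ is }2\sqrt\kappa\text{-Lipschitz}.\tag{3.5}$$
The function $\chi$ is 8-Lipschitz and takes its values in $[-1,15]$.

We first reduce (3.3) to a pointwise inequality. Products of vectors are taken coordinatewise. For a monomial $\prod_j v_j^{\beta_j}$,
$$\mathbb E_g\prod_j(SF_j)^{\beta_j}=e^{\alpha Q}\prod_jB_j^{\beta_j},$$
$$Q=\Big\langle g,\sum_j\beta_j\chi_j\Big\rangle+\frac{\rho^2}2\Big(\Big\|\sum_j\beta_j\chi_j\Big\|^2-\sum_j\beta_j\|\chi_j\|^2\Big).$$
Each $\Phi$ is a linear combination of monomials with $\sum|\beta_j|\le2p$. For these, $|Q|\le C$, so $|e^{\alpha Q}-1-\alpha Q|\le C\alpha^2e^{\alpha Q}$. The absolute values of the terms of $\Phi$ add up to at most $C\Phi^*$; in case (ii), distinguish whether or not $v/v'\in[\frac12,2]$. Therefore, with derivatives evaluated at $\mathbf B$,
$$\mathbb E_g\Phi(S\mathbf F)\le\Phi(\mathbf B)+\alpha\int\Big\{g\,D\Phi[\mathbf B\chi]+\frac{\rho^2}2D^2\Phi[\mathbf B\chi,\mathbf B\chi]\Big\}d\mu+C\alpha^2\,\mathbb E_g\Phi^*(S\mathbf F).$$

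On the other side, (3.1) gives the exact identity
$$\mathbb E_gF(X)-B=\alpha B\int(\eta+g\chi)\,d\mu .\tag{3.6}$$
By convexity, $R(x)=\Phi(\mathbf F(x))-\Phi(\mathbf B)-D\Phi[\mathbf F(x)-\mathbf B]$ is nonnegative. Dropping its value at $*$, we get
$$\mathbb E_g\Phi(\mathbf F(X))\ge\Phi(\mathbf B)+\alpha\int\big\{D\Phi[\mathbf B\eta]+g\,D\Phi[\mathbf B\chi]+\tfrac12R\big\}\,d\mu .$$
It is thus enough to prove, at each point of $\mathcal X$, that
$$\frac{\rho^2}2D^2\Phi[\mathbf B\chi,\mathbf B\chi]\le D\Phi[\mathbf B\eta]+\tfrac12R .\tag{3.7}$$

*Case* (i). Here (3.7) says that $\eta\ge0$.

*Case* (ii). Primes refer to the second function. By symmetry, assume $z=B/B'\ge1$, and put $H=B'z^2(z-1)^{p-2}$. Write $\phi=\phi_1+\phi_2$, where $\phi_1=v'(v/v'-1)^p$. Both terms are convex.

As $p$ is even, Bernoulli's inequality applied to $(y_1/y)^2$ gives
$$y_1^p-y^p-py^{p-1}(y_1-y)\ge\tfrac p2\,y^{p-2}(y_1-y)^2 .$$
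Take $y=z-1$ and $y_1=zw^2/w'^2-1$. The contribution of $\phi_1$ alone yields
$$R\ge\frac p2\,H\,\frac{(w^2-w'^2)^2}{w'^2}\ge\frac p2H(w-w')^2 .$$
Differentiating twice, we find
$$D^2\phi[\mathbf B\chi,\mathbf B\chi]=p(p-1)H(1+z^{-p-1})(\chi-\chi')^2\le128p^2H(w-w')^2 .$$

At $(B,B')$ we have
$$\partial_v\phi_1=p(z-1)^{p-1},\qquad \partial_v\phi_2=p(1-z^{-1})^{p-1}-(p-1)(1-z^{-1})^p\in[0,\partial_v\phi_1].$$
Hence $0\le B\partial_v\phi\le2p\sqrt{\phi H}$. We now use Euler's identity, the inequality $\eta-\eta'\ge2\sqrt{\eta'}(\sqrt\eta-\sqrt{\eta'})$ and (3.5):
$$\begin{aligned}D\phi[\mathbf B\eta]&=\phi\,\eta'+B\partial_v\phi\,(\eta-\eta')\\&\ge\phi\,\eta'-4p\sqrt{\phi\eta'H}\,\big|\sqrt\eta-\sqrt{\eta'}\big|\\&\ge-4p^2H\big(\sqrt\eta-\sqrt{\eta'}\big)^2\ \ge\ -16\kappa p^2H(w-w')^2 .\end{aligned}$$
Since $(64\rho^2+16\kappa)p^2\le p/4$, this proves (3.7).

*Case* (iii). Let a bar denote the average over $1\le j\le q$ with weights proportional to $B_j$, and let $y=\bar\chi+\bar\xi-h$. After division by $\Phi(\mathbf B)$, (3.7) reads
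$$\rho^2(\bar\chi-h)^2\le2\bar\eta+\frac{y^2}{2(1+h)} .$$
Since $|\bar\chi-h|\le16$, we have $|\bar\chi-h|\le|y|+(16\wedge\bar\xi)$. Therefore
$$(\bar\chi-h)^2\le2y^2+32\bar\xi\le2y^2+128\bar\Gamma .$$
As $128\rho^2\bar\Gamma=\kappa\bar\Gamma\le2\bar\eta$ and $2\rho^2\le\frac14$, (3.7) follows.

It remains to prove (3.4). We have $\mathbb E_gSF=Be^{\alpha\langle g,\chi\rangle}\ge B(1+\alpha\langle g,\chi\rangle)$. By (3.5) and (3.6), the left-hand side of (3.4) is then at most $\frac32\alpha\kappa\int B\Gamma\,d\mu$. Now $B\ge F(*)/2$, so $\Gamma>0$ implies $F(x)>2F(*)$. By (3.2), $B\Gamma\le F(x)\le2\phi(F(x),F(*))$ at such points. □

We can now replace all the observations. Let $(X_j,W_j)$, $1\le j\le N$, be independent copies of $(X,W)$. Let $S_j$ act on the $j$th variable, using $W_j$, with the other variables held fixed. For a positive function $F$ on $\mathcal X_*^N$, put
$$F^{(j)}=S_j\cdots S_1F,\qquad \widetilde F=F^{(N)}.$$
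This construction does not depend on $g$. For admissible $h$ and $L_h=\prod_j(1+h(X_j))$, it gives
$$\widetilde L_h=\exp\Big\{\sum_jW_j(h)-\tfrac12\rho^2t\|h\|^2\Big\}.\tag{3.8}$$

**LEMMA 3.** *Let $g$ be admissible, and let $(F_\omega)_{\omega\in\Omega}$ be a finite family of positive functions on $\mathcal X_*^N$ with $\mathbb E_g\sum_\omega F_\omega=1$. Assume that, for some $\varpi\le1$,*
$$\sum_\omega\phi\big(F_\omega(\mathbf x),F_\omega(\mathbf x')\big)\le\varpi\sum_\omega F_\omega(\mathbf x')\tag{3.9}$$
*whenever $\mathbf x'$ is obtained from $\mathbf x$ by changing one coordinate to $*$. Then*
$$\sum_\omega\big|\mathbb E_g\widetilde F_\omega-\mathbb E_gF_\omega\big|\le t\varpi+o(1).\tag{3.10}$$
*If, in addition, $\sum_{\omega\in\Omega'}F_\omega=cL_h$ for some $\Omega'\subset\Omega$ and some admissible $h$, then*
$$\mathbb E_g\Big[\Big(\sum_{\omega\in\Omega'}\widetilde F_\omega\Big)^2\Big/\widetilde L_h\Big]\le(1+o(1))\,c^2\,\mathbb E_gL_h .\tag{3.11}$$
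*The terms $o(1)$ depend only on $r$, $t$ and $N$.*

PROOF. We apply Lemma 2 conditionally on all the variables but one. Since $N\alpha^2=t\alpha$, we have $(1-C\alpha^2)^{-N}=1+o(1)$. Thus $N$ applications of case (iii) give (3.11). Likewise, case (i) gives $\mathbb E_g\sum_\omega F^{(j)}_\omega\le1+o(1)$ for all $j$.

Fix $i$. For $j<i$, write $F^{(j)}_\omega[x]$ for the value of $F_\omega^{(j)}$ when $X_i$ is set equal to $x$. Define
$$I_j=\mathbb E_g\sum_\omega\int\phi\big(F^{(j)}_\omega[x],F^{(j)}_\omega[*]\big)d\mu(x),\qquad m_j=\mathbb E_g\sum_\omega\int\big(F^{(j)}_\omega[x]+F^{(j)}_\omega[*]\big)d\mu(x).$$
As $\mathbb P_g(X_i=*)=1-\alpha$, (3.9) gives $I_0\le\varpi/(1-\alpha)$. Then (3.2) gives $m_0\le7$.

Fixing $X_i$ commutes with $S_j$. Cases (i) and (ii) therefore yield
$$(1-C\alpha^2)m_j\le m_{j-1},\qquad(1-C\alpha^2)I_j\le I_{j-1}+C\alpha^2m_j .$$
Hence $I_{i-1}\le\varpi+o(1)$: the $i$th observation still has a small influence when its turn comes. By (3.4) and case (i),
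$$\sum_\omega\big|\mathbb E_gF^{(i)}_\omega-\mathbb E_gF^{(i-1)}_\omega\big|\le\alpha I_{i-1}+C\alpha^2 .$$
Summing over $i$ proves (3.10). □

PROOF OF THEOREM 2. Put $D=[t(\varepsilon^2\log k)^r]^{1/(2r+2)}$. We may assume that $D$ is positive and smaller than any given constant depending on $r$. Let $M=\lceil D^{-2}\log k\rceil$. Then
$$t(M\varepsilon^2)^r\le2^rD^2 .\tag{3.12}$$
In particular, $M\varepsilon^2\le1$ and all the $g_\theta$ are admissible.

Fix a prior $\pi$ and gains $u_a$. Write $L_\theta=L_{g_\theta}$ and $\bar L=\sum_\theta\pi(\theta)L_\theta$, and let $\pi_{\mathbf x}$ be the posterior. For $\omega=(\omega_1,\dots,\omega_M)$ in $\Omega=(\operatorname{supp}\pi)^M$, put
$$q_\omega(\mathbf x)=\prod_{l=1}^M\pi_{\mathbf x}(\omega_l),\qquad U(\omega)=\max_a\frac1M\sum_{l=1}^Mu_a(\omega_l),$$
and let $a(\omega)$ attain the maximum. Hoeffding's lemma gives, for each $\mathbf x$,
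$$\sum_\omega q_\omega(\mathbf x)\max_a\Big[\frac1M\sum_lu_a(\omega_l)-\pi_{\mathbf x}(u_a)\Big]\le\sqrt{\frac{\log k}{2M}}\le D .$$
Consequently,
$$\sum_\omega q_\omega(\mathbf x)\,\pi_{\mathbf x}(u_{a(\omega)})\ge\max_a\pi_{\mathbf x}(u_a)-D,\tag{3.13}$$
$$\sum_\omega q_\omega(\mathbf x)\,U(\omega)\le\max_a\pi_{\mathbf x}(u_a)+D .\tag{3.14}$$

CLAIM 1. *The families $(q_\omega)$ and $(\bar Lq_\omega)$ satisfy* (3.9) *with $\varpi=C(M\varepsilon^2)^r$.*

PROOF. Let $x$ be the coordinate that is changed to $*$, and let $y=\sum_\theta\pi_{\mathbf x'}(\theta)(1+g_\theta(x))$. Then
$$\frac{q_\omega(\mathbf x)}{q_\omega(\mathbf x')}=\prod_{l=1}^M\frac{1+g_{\omega_l}(x)}y,\qquad\frac{\bar L(\mathbf x)}{\bar L(\mathbf x')}=y .$$
When $\omega$ has law $q(\mathbf x')$, the factors of the product are independent, have mean 1 and are within $3\varepsilon$ of 1.

For either family, let $\Lambda=F_\omega(\mathbf x)/F_\omega(\mathbf x')$. The mean of $\log\Lambda$ is $O(M\varepsilon^2+\varepsilon)$, and its fluctuations are sub-Gaussian with variance factor $O(M\varepsilon^2)$. Since $\phi(\Lambda,1)\le2|\log\Lambda|^pe^{p|\log\Lambda|}$ and $M\varepsilon^2\le1$, we get $\mathbb E\phi(\Lambda,1)\le C(M\varepsilon^2)^r$. By homogeneity this is (3.9). □

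Put $\zeta=t\varpi$. By (3.12), $\zeta\le CD^2$, and we may assume $\varpi\le1$.

*First inequality.* For each $\theta$, apply Lemma 3 to $(q_\omega)$ with $g=g_\theta$, $h=0$ and $\Omega'=\Omega$. The sum $Z=\sum_\omega\tilde q_\omega$ satisfies $\mathbb E_gZ\ge1-\zeta-o(1)$ and $\mathbb E_gZ^2\le1+o(1)$. Hence $\mathbb E_g|Z-1|\le\sqrt{2\zeta}+o(1)$, and
$$\sum_\omega\big|\mathbb E_g[\tilde q_\omega/Z]-\mathbb E_gq_\omega\big|\le\zeta+\sqrt{2\zeta}+o(1).$$
Under the laws $\mathbb P_{g_\theta}$, the variables $W_1,\dots,W_N$ form an experiment equivalent to $\mathcal G_{t/\rho^2}$. In it, draw $\omega$ with probabilities $\tilde q_\omega/Z$ and decide $a(\omega)$. Using (3.13) and letting $N\to\infty$, we obtain
$$V(\mathcal G_{K_rt})\ge V(\mathcal P_t)-D-\zeta-\sqrt{2\zeta}.$$

*Second inequality.* Apply Lemma 3 to $F_\omega=\bar Lq_\omega$ with $g=0$. By (3.8), the $\widetilde L_\theta$ are, under $\mathbb P_0$, the likelihood ratios of $\mathcal G_{\rho^2t}$.

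For each $l$ and $\theta$ we have $\sum_{\omega:\,\omega_l=\theta}F_\omega=\pi(\theta)L_\theta$. Put $Z_{l,\theta}=\sum_{\omega:\,\omega_l=\theta}\widetilde F_\omega$. Expanding the square and using (3.10) and (3.11), we find
$$\sum_\theta\mathbb E_0\frac{\big(Z_{l,\theta}-\pi(\theta)\widetilde L_\theta\big)^2}{\pi(\theta)\widetilde L_\theta}\le2\zeta+o(1).$$
By the Cauchy–Schwarz inequality, $\sum_\theta\mathbb E_0|Z_{l,\theta}-\pi(\theta)\widetilde L_\theta|\le\sqrt{2\zeta}+o(1)$. Averaging over $l$, we deduce
$$\begin{aligned}V(\mathcal G_{t/K_r})&=\mathbb E_0\max_a\sum_\theta\pi(\theta)\widetilde L_\theta\,u_a(\theta)\\&\le\mathbb E_0\max_a\sum_\omega\widetilde F_\omega\,\frac1M\sum_lu_a(\omega_l)+\sqrt{2\zeta}+o(1)\\&\le\sum_\omega U(\omega)\,\mathbb E_0\widetilde F_\omega+\sqrt{2\zeta}+o(1)\\&\le\sum_\omega U(\omega)\,\mathbb E_0[\bar Lq_\omega]+\zeta+\sqrt{2\zeta}+o(1).\end{aligned}$$
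By (3.14), the last sum is at most $V(\mathcal P_t)+D+o(1)$. In both directions the loss is at most $CD$, whatever $\pi$ and $u$. □

## 4. Upper bounds for smooth densities

We return to the class $\Theta$.

**THEOREM 3.** *For every $\nu>0$ there exist an integer $K$ and constants $C,n_0$, depending only on $\nu,s,d,A_0,A$, such that, for $n\ge n_0$ and $2\le k\le\infty$,*
$$\delta_k(\mathcal D_{Kn},\mathcal W_n)\le Cn^\nu\Delta(n,k).\tag{4.1}$$
*If $A_0>0$, they can be chosen so that also*
$$\delta_k(\mathcal W_{Kn},\mathcal D_n)\le Cn^\nu\Delta(n,k).\tag{4.2}$$

PROOF. Fix $0<\beta<1$ with $\beta s/d\le\nu/2$. Divide $[0,1]^d$ into $J$ equal cubes, with $\lambda=n/J$ of order $n^\beta$. Let $\Pi$ be the orthogonal projection onto the functions that are polynomials of degree less than $s$ on each cube. Write
$$f=f_0+f_1,\qquad f_0=\Pi f .$$
The norm of $\Pi$ on $\mathbb L^\infty$ does not depend on $J$. By Taylor's formula,
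$$\int f_1=0,\qquad\|f_1\|_\infty\le\varepsilon_n:=Cn^{-s/d+\beta s/d}.$$

For a function $v$ depending on $f$, let $\mathcal P[v]$ be the Poisson experiment of intensity $nv$, and let $\mathcal W[v]$ be the experiment $dY=v\,dx+n^{-1/2}dW$. An exponent denotes independent copies. Write $\mathcal E\succeq\mathcal F$ if, for every $Q>0$, there is a $K$ independent of $n$ such that $\delta_\infty(\mathcal E^K,\mathcal F)=O(n^{-Q})$. This relation is transitive. Moreover, $\mathcal E\succeq\mathcal F$ and $\mathcal E\succeq\mathcal F'$ imply $\mathcal E\succeq\mathcal F\otimes\mathcal F'$.

The coarse part $f_0$ is handled by the following fact, proved in the Appendix.

CLAIM 2. (i) *Let $v=c\pm f_0$, where $c$ is a constant. If, for large $n$ and all $f\in\Theta$, $v$ takes its values in a fixed compact subset of $(0,4A)$, then $\mathcal W[f_0]\succeq\mathcal P[v]$.*

(ii) $\mathcal P[f]\succeq\mathcal W[f_0]$.

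For the fine part, we show that for every constant $c>0$ there is a $K'$ such that
$$\delta_k\big(\mathcal W[f_1]^{K'},\mathcal P[c+f_1]\big)\vee\delta_k\big(\mathcal P[c+f_1]^{K'},\mathcal W[f_1]\big)\le Cn^{\nu-s/d}\sqrt{n\wedge\log k}.\tag{4.3}$$
Suppose first that $\log k\le n$. Apply Theorem 2 with $g=f_1/c$ and $t$ a suitable constant multiple of $n$. With $x=\varepsilon_n^2\log k$, the resulting bound is $C\sqrt x\,(n/x)^{1/(2r+2)}$. Since $n/x\le Cn^{1+2s/d}$, it suffices to choose $r$ with $(1+2s/d)/(2r+2)\le\nu/2$.

Suppose next that $\log k>n$. By Pinsker's inequality, the laws in $\mathcal P[c+f_1]$ and $\mathcal W[f_1]$ are within $C\sqrt n\,\varepsilon_n$ of those corresponding to $f_1=0$. These can be generated without data, so (4.3) holds again.

We prove (4.1). By Claim 2,
$$\mathcal P[f]\succeq\mathcal W[f_0]\succeq\mathcal P[3A-f_0].$$
Superposing independent processes of intensities $nf$ and $n(3A-f_0)$ gives intensity $n(3A+f_1)$. Therefore
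$$\mathcal P[f]\succeq\mathcal W[f_0]\otimes\mathcal P[3A+f_1]^{K'}.$$
By orthogonality, $\mathcal W_n$ is equivalent to $\mathcal W[f_0]\otimes\mathcal W[f_1]$. Hence (1.2) and (4.3), with $Q>s/d$, give the required bound for $\delta_k(\mathcal P[f]^K,\mathcal W_n)$.

For (4.2), write
$$f=(f_0-A_0/2)+(A_0/2+f_1).$$
Both terms are at least $A_0/4$ for large $n$, so $\mathcal P[f]$ can be obtained by superposition from $\mathcal P[f_0-A_0/2]\otimes\mathcal P[A_0/2+f_1]$. Claim 2(i) applies to the first factor and (4.3) to the second. By (1.2), this bounds $\delta_k(\mathcal W_{Kn},\mathcal P[f])$.

Finally, Poisson tail bounds show that $\delta_\infty(\mathcal D_{2n},\mathcal P[f])$ and $\delta_\infty(\mathcal P[f]^2,\mathcal D_n)$ are exponentially small. As deficiencies never exceed 1, the proof is complete. □

Theorems 1 and 3 give (1.1). For estimation they have the following consequence.

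**COROLLARY 1.** *Assume $A_0>0$, and let $0\le\gamma<2s/d$ and $Q>0$. There exist $K$, $C$ and $c>0$ with the following property. Let $\hat T$ be any statistic of $\mathcal W_n$ with values in $[-n^Q,n^Q]^m$, where $m\le n^\gamma$, and let $[\hat T]$ be its rounding to the grid $n^{-Q}\mathbb Z^m$. Then there is a randomized statistic $\hat T'$ of $\mathcal D_{Kn}$ such that*
$$\sup_{f\in\Theta}\ \sup_E\ \big|\mathbb P_f(\hat T'\in E)-\mathbb P_f([\hat T]\in E)\big|\le Cn^{-c}.$$
*The same holds with $\mathcal D$ and $\mathcal W$ exchanged.*

PROOF. The rounded statistic takes $k$ values, with $\log k=O(n^\gamma\log n)$. Apply Theorem 3 with $\nu<s/d-\gamma/2$, and then the randomization criterion. □

REMARK 1. Take $m=1$, and let $T$ be any bounded functional, smooth or not. Suppose that $T$ can be estimated within $a_n$ with a given probability, over some subset of $\Theta$, in one model. Then it can be estimated within $a_n+n^{-Q}$ in the other, with $Kn$ in place of $n$ and with that probability decreased by at most $Cn^{-c}$. Lower bounds therefore pass in both directions as well. Since laws are matched at every $f$, one statistic does this for all subsets at once. Adaptive rates in probability and coverage probabilities are thus preserved.

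REMARK 2. Inequality (4.1), which carries Gaussian procedures over to samples, needs no lower bound on $f$.

REMARK 3. Two questions remain open. We do not know whether the factor $n^\nu$ in (1.1) can be removed. Nor do we know whether $K$ can be replaced by $1+o(1)$, in the whole range $\gamma<2s/d$, once the Gaussian variance has been localized. Note also that the corollary is an existence statement, since the randomization criterion rests on a minimax argument.

## APPENDIX

PROOF OF CLAIM 2(i). Put $\mathsf p=v/(4A)$, so that $c_1\le\mathsf p\le1-c_1$ for some $c_1>0$. Draw a Poisson process of constant intensity $4An$. It suffices to keep each of its points $x$, independently, with probability $\mathsf p(x)$. Outside an event of probability smaller than any power of $n^{-1}$, each cube contains at most $R=\lceil8A\lambda\rceil$ points.

By sufficiency, $\mathcal W[f_0]^K$ is equivalent to $R$ independent white noise observations of variance $R/(Kn)$. Assign to the $i$th point of a cube the restriction of the $i$th observation to that cube. The kernel of $\Pi$ satisfies $\Pi(x,x)\le CJ$. Integrating it against this observation, and adding noise if necessary, we obtain independent variables
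$$V_x\sim\mathcal N(\mathsf p(x),\sigma^2),\qquad\sigma^2=C/K .$$
One more copy of $\mathcal W[f_0]$ provides an estimator $\hat{\mathsf p}$ with values in $[c_1,1-c_1]$ such that $\mathbb E|\hat{\mathsf p}(x)-\mathsf p(x)|^L\le C_L\lambda^{-L/2}$ for all $x$ and $L$.

Fix $L\ge2$. The standard normal density and its first $L-1$ derivatives are linearly independent. Their span therefore contains a bounded function $h$ such that, for $Z\sim\mathcal N(0,1)$, the map $y\mapsto\mathbb Eh(y+Z)$ agrees with the identity up to order $L-1$ at 0. Its $L$th derivative is bounded, so
$$|\mathbb Eh(y+Z)-y|\le C|y|^L\qquad\text{for all real }y .$$
Choose $K$ so that $\sigma\|h\|_\infty\le c_1$, and keep $x$ with probability
$$\hat{\mathsf p}(x)+\sigma h\big((V_x-\hat{\mathsf p}(x))/\sigma\big)\in[0,1].$$
Given the points and $\hat{\mathsf p}$, the decisions are independent, with probabilities $\mathsf p(x)+O(|\hat{\mathsf p}(x)-\mathsf p(x)|^L)$. The total variation error is therefore $O(n\lambda^{-L/2})$, and $L$ is arbitrary. □

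For part (ii) we construct an exact signed kernel and show that it is almost positive. Lou, Bresler and Pananjady (2024) use this device for other pairs of models.

**LEMMA 4.** *For large $T$ there is a Markov kernel that maps the Poisson law of mean $m$ to $\mathcal N(m,4T)$, with a total variation error $O(T^{-Q})$ uniformly in $m\in[0,T]$. Here $Q>0$ is arbitrary and fixed.*

PROOF. For an integer $N\ge0$, let $k_N$ be the real function with Fourier transform $(1+iu)^Ne^{-2Tu^2}$. If $N$ is Poisson with mean $m$, then
$$\mathbb E(1+iu)^N=e^{imu},\qquad\mathbb E|1+iu|^{2N}=e^{mu^2}.$$
So $\mathbb Ek_N$ is the density of $\mathcal N(m,4T)$. By Fourier inversion and the Cauchy–Schwarz inequality, $\mathbb E[\|k_N\|_\infty\mathbb 1_{N>2T}]$ is exponentially small.

Let $N\le2T$ and $V=4T-N$. The transform has modulus at most $e^{-Tu^2}$. It equals $e^{iNu-Vu^2/2}e^{N\varrho(u)}$, where
$$\varrho(u)=\log(1+iu)-iu-u^2/2=O(|u|^3).$$
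The function $e^{N\varrho}$ is analytic and uniformly bounded on the disc $|u|\le T^{-1/3}$. Hence, for $|u|\le T^{-2/5}$,
$$e^{N\varrho(u)}=1+\sum_{j=3}^Lc_j(iu)^j+O(T^{-L/15}),$$
with real coefficients $c_j=O(T^{j/3})$. Larger values of $|u|$ contribute less than any power of $T^{-1}$ to the inversion integrals. With $z=(y-N)/\sqrt V$ and the Hermite polynomials $H_j$, we obtain, uniformly in $y$,
$$k_N(y)=\frac{e^{-z^2/2}}{\sqrt{2\pi V}}\Big[1+\sum_{j=3}^Lc_jV^{-j/2}H_j(z)\Big]+O(T^{-L/15}).$$

Since $c_jV^{-j/2}=O(T^{-j/6})$, the bracket is positive for $|z|\le T^{1/7}$. The main term has integral 1. Outside this range, its supremum and its $\mathbb L^1$ norm are smaller than any power of $T^{-1}$. Restricting it to the range and normalizing gives a probability density $k_N^*$, supported in $I=[-T,3T]$, with $\|k_N^*-k_N\|_\infty=O(T^{-L/15})$.

For $N>2T$, let $k_N^*$ be uniform on $I$. Then $\int_I|\mathbb Ek_N^*-\mathbb Ek_N|=O(T^{1-L/15})$. As $\mathbb Ek_N^*$ has mass 1 on $I$, this bounds the total variation error. □

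PROOF OF CLAIM 2(ii). On each cube $E$, choose an orthogonal basis of the polynomials of degree less than $s$, with $J\int_E\psi^2=1$ and $|\psi|\le C_0$. The experiment $\mathcal W[f_0]$ is equivalent to the observation of $O(J)$ independent variables $\mathcal N(\theta,1/\lambda)$, where $\theta=J\int_Ef\psi$.

Write $\theta=\theta_+-\theta_-$, with $\theta_\pm=J\int_Ef\psi_\pm\in[0,b]$ and $b=AC_0$. By thinning a bounded number of copies of $\mathcal P[f]$, we obtain independent Poisson variables of means $8b\lambda\theta_\pm$, one for each cube, basis function and sign. Apply Lemma 4 with $T=8b^2\lambda$ and divide by $8b\lambda$. This gives variables $\mathcal N(\theta_\pm,1/(2\lambda))$, whose differences have the required laws. The total error is $O(J\lambda^{-Q})$, and $Q$ is arbitrary. □

## REFERENCES

BICKEL, P. J. and RITOV, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā Ser. A* **50** 381–393.

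BIRGÉ, L. and MASSART, P. (1995). Estimation of integral functionals of a density. *Ann. Statist.* **23** 11–29.

BROWN, L. D., CARTER, A. V., LOW, M. G. and ZHANG, C.-H. (2004). Equivalence theory for density estimation, Poisson processes and Gaussian white noise with drift. *Ann. Statist.* **32** 2074–2097.

BROWN, L. D. and ZHANG, C.-H. (1998). Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. *Ann. Statist.* **26** 279–287.

DIMITRAKAKIS, C., NELSON, B., MITROKOTSA, A. and RUBINSTEIN, B. (2014). Robust and private Bayesian inference. In *Algorithmic Learning Theory* 291–305. Springer.

DONOHO, D. L. and NUSSBAUM, M. (1990). Minimax quadratic estimation of a quadratic functional. *J. Complexity* **6** 290–323.

DWORK, C., ROTHBLUM, G. N. and VADHAN, S. (2010). Boosting and differential privacy. In *51st IEEE Symposium on Foundations of Computer Science* 51–60.

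HAN, Y., JIAO, J. and MUKHERJEE, R. (2020). On estimation of $L_r$-norms in Gaussian white noise models. *Probab. Theory Related Fields* **177** 1243–1294.

IBRAGIMOV, I. A., NEMIROVSKII, A. S. and KHAS'MINSKII, R. Z. (1986). Some problems on nonparametric estimation in Gaussian white noise. *Theory Probab. Appl.* **31** 391–406.

LEPSKI, O., NEMIROVSKI, A. and SPOKOINY, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113** 221–253.

LOU, M., BRESLER, G. and PANANJADY, A. (2024). Computationally efficient reductions between some statistical models. Preprint.

MOSSEL, E., O'DONNELL, R. and OLESZKIEWICZ, K. (2010). Noise stability of functions with low influences: invariance and optimality. *Ann. of Math.* **171** 295–341.

NUSSBAUM, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. *Ann. Statist.* **24** 2399–2430.

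RAY, K. and SCHMIDT-HIEBER, J. (2018). The Le Cam distance between density estimation, Poisson processes and Gaussian white noise. *Math. Stat. Learn.* **1** 101–170.

TORGERSEN, E. (1970). Comparison of experiments when the parameter space is finite. *Z. Wahrsch. Verw. Gebiete* **16** 219–249.

TORGERSEN, E. (1991). *Comparison of Statistical Experiments.* Cambridge Univ. Press.
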